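# Optimal Estimation of the Jump Coefficient: SDE Perturbed by Lévy Noise, from Sparse to Dense Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent paths of a linear stochastic differential equation with Brownian and Poisson noise, each measured with error at $r\ge2$ random times. We show that the drift, the diffusion coefficient, the jump coefficient and the jump intensity can be estimated separately, even when $r=2$. For coefficients with $d$ derivatives and $N\asymp n/\log n$, we prove that the minimax uniform rate for the jump coefficient, on an interior interval where it stays away from zero, is
$$(Nr^{5/2})^{-d/(2d+3)}+(Nr^{1/2})^{-d/(2d+1)}+N^{-d}.$$
The upper and lower bounds agree up to constants for every $r$. The law of the measurement errors is unknown and needs only a finite variance.

## 1. Introduction

Stochastic differential equations (SDEs) with jumps describe quantities that fluctuate continuously and also receive occasional shocks. Merton's model of asset prices [12] is a standard example. A basic statistical task is to tell the two kinds of variation apart. On a finely observed path the shocks are visible. In longitudinal data each path may be measured only a few times, with error, so that no individual shock can be seen. This article determines how accurately the size of the shocks can be learned, over the whole range between these two situations.

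### 1.1. The stochastic model

We study the model of Jha, Dhar and Panda [9],
$$dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_{|y|\le1}\xi(t)\,\tilde\eta(dt,dy),\qquad t\in[0,1].\tag{1.1}$$
Its ingredients are:

- unknown deterministic functions $\mu,\sigma,\xi$;
- a standard Brownian motion $W$;
- a Poisson random measure $\eta$ with intensity $dt\,\nu(dy)$ and compensated version $\tilde\eta$, where $\lambda:=\nu([-1,1])<\infty$.

Here $X(0)$, $W$ and $\eta$ are independent. The process $P(t)=\eta([0,t]\times[-1,1])$ is Poisson with rate $\lambda$. The last term of (1.1) equals $\xi(t)\,d\tilde P(t)$, where $\tilde P(t)=P(t)-\lambda t$. For independent copies $X_i$ of $X$, one observes random times $T_{ij}$ and
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r.$$

Mohammadi, Santoro and Panaretos [13] treated this scheme without jumps, by smoothing the first two moments. The main result of [9], Theorem 5.3 there, carries their rates over to (1.1). For $C^d$ coefficients, optimal bandwidths and $N\asymp n/\log n$, it states the uniform rate
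$$(Nr^2)^{-d/(2d+4)}+(Nr)^{-d/(2d+3)}+N^{-d/(2d+2)}\tag{1.2}$$
for $\sigma^2$ and $\xi^2$ on $[0,1-\varepsilon]$, with $\lambda$ known. The rate stated for $\mu$ is the sum of the last two terms.

**A remark on the identification of $\xi$.** By Propositions 3.1 and 3.2 of [9], the first two moments of $X$ involve $\sigma$ and $\xi$ only through $\sigma^2+\lambda\xi^2$. Accordingly, the two equations that define $\hat\sigma_T^2$ and $\hat\xi^2$ in [9, Section 4.1] are rearrangements of each other, and they determine neither quantity. Separating the coefficients requires further information. Our proofs use no result of [9].

### 1.2. Novelties and technical challenges

Our main result, Theorem 5.5, gives the minimax uniform rate for $\xi$, and equally for $\xi^2$. It has three regimes.

| Measurements per path | Minimax rate | Limiting factor |
|---|---|---|
| $2\le r\le N^{2/(4d+1)}$ | $(Nr^{5/2})^{-d/(2d+3)}$ | uncertain jump times |
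| $N^{2/(4d+1)}\le r\le N^{4d}$ | $(Nr^{1/2})^{-d/(2d+1)}$ | uncertain jump sizes |
| $r\ge N^{4d}$ | $N^{-d}$ | gaps between jumps |

For every $r$ this is smaller than (1.2) by a power of $n$. When $d=2$, for instance, $N^{-1/4}$ becomes $N^{-2/7}$ for bounded $r$, and $N^{-1/3}$ becomes $N^{-2}$ for very dense designs. Our estimator does not know $\mu$, $\sigma$, $\lambda$, the design density or the error law. The lower bound holds even if all of these are known.

On the way we estimate $\mu$, $\sigma^2$ and $\lambda$ at the rate $(Nr)^{-d/(2d+3)}+N^{-d/(2d+1)}$. This is never worse than (1.2), and it is better both for bounded $r$ and for dense designs. It has the form found by Berger and Holzmann [3] for the derivative of the mean of rough curves on a common grid.

Phase transitions in $r$ are familiar from mean estimation for functional data; see Cai and Yuan [6]. Aue, Hörmann and Ofner [1] obtain nearly minimax $L^2$ rates for sparsely sampled linear SDEs with neither jumps nor measurement errors. Schmisser [15] treats the coefficients of one long jump diffusion path observed at high frequency without error. The rate $N^{-d}$ is that of noiseless regression at random points [2]. We know of no earlier minimax result for the jump coefficient under the present scheme.

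**Technical challenges.**

- When $r$ grows slowly, jumps cannot be detected reliably, and a bias of any fixed negative power of $r$ would be too large. We use an exact identity whose correction terms are estimated by adding an artificial jump to the data. This is the idea of Takacs–Fiksel estimation for point processes (see [7]), applied here to a latent process.
- A difference of local averages measures one jump with error $r^{-1/4}$ [11, 4]. To obtain the factor $r^{5/2}$, the jump must also be located within $O(1/r)$, with no logarithmic loss and with heavy-tailed errors. We do this by taking a minimum over dyadic scales.
- The preliminary estimators can be much less accurate than the target rate. We show that their errors enter the final equations with small coefficients.

We also borrow the use of characteristic functions to separate jumps from volatility [5, 8], and the median-of-blocks device [14].

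### 1.3. Organization of the article

Section 2 lists the assumptions and tools. Section 3 derives the identifying relations, and Section 4 defines the estimators. Section 5 states the results and proves the main theorem from intermediate results, which are proved in Section 6.

## 2. Mathematical Framework and Preliminaries

Write $\|f\|_I=\sup_I|f|$, $\|f\|=\|f\|_{[0,1]}$ and $\|f\|_{C^d}=\max_{j\le d}\|f^{(j)}\|$. Fix an integer $d\ge1$, a number $L\ge2$ and an interval $A=[a_-,a_+]$ with $0\le a_-<a_+<1$.

**Assumptions.**

**(A1)** (Smoothness.) The $C^d$ norms of $\mu$, $\sigma^2$ and $\xi$ are at most $L$.

**(A2)** (Presence of jumps.) $L^{-1}\le\lambda\le L$, and $|\xi|\ge L^{-1}$ on $A$.

**(A3)** (Initial value.) $|\mathbb EX(0)|\ge L^{-1}$ and $\mathbb EX(0)^4\le L$.

**(A4)** (Sampling.) The $T_{ij}$ are i.i.d. with a density on $[0,1]$ lying between $L^{-1}$ and $L$. The $U_{ij}$ are i.i.d. and centered, with variance at most $L$. Paths, times and errors are independent.

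Let $\mathcal P$ be the class of models satisfying (A1)–(A4). If times are reported in increasing order, a random relabeling restores (A4). The lower bound in (A3) corresponds to the nonvanishing mean required in [9]. The lower bounds in (A2) are not assumed there; Proposition 5.6 shows that the one on $|\xi|$ cannot be dropped.

Constants $c,C$, the symbols $\lesssim,\asymp,O$, and the phrase "large $n$" depend only on $(d,L,A)$. In particular they do not depend on $r$.

### 2.1. Integration by parts and information inequalities

Let $(G_1,G_2)$ be centered Gaussian with $\operatorname{Var}G_2>0$, and let $f$ be continuous with linear growth. Then $z\mapsto\mathbb Ef(G_2+z)$ is smooth, and differentiating the Gaussian density gives
$$\mathbb E[G_1f(G_2)]=\operatorname{Cov}(G_1,G_2)\,\tfrac{d}{dz}\mathbb Ef(G_2+z)\big|_{z=0}.\tag{2.1}$$
Let $P^{+t}$ be $P$ with an extra jump at $t$. For bounded deterministic $u$ and a functional with $|f(P)|\le C(1+P(1))$, the Mecke formula [10, Theorem 4.1] gives
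$$\mathbb E\Big[f(P)\int_0^1u\,d\tilde P\Big]=\lambda\int_0^1u(t)\,\mathbb E[f(P^{+t})-f(P)]\,dt.\tag{2.2}$$

The Kullback–Leibler divergence $\mathrm{KL}$ is jointly convex, additive over products, and does not increase under measurable maps. We use Fano's inequality (see [16, Chapter 2]) in the following form. For any law $\mathbb P_0$, every test between $\mathbb P_1,\dots,\mathbb P_{\mathsf M}$ has average error probability at least
$$1-\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log\mathsf M}.$$

### 2.2. Measurement scheme and sample splitting

Put $B=2\lceil8\log n\rceil+1$ and $N=\lfloor n/(3B)\rfloor$. We form three disjoint groups of paths, each consisting of $B$ blocks of $N$ paths. Within a path, measurements with $j\le r_1:=\lfloor r/2\rfloor$ are called *probes*, and the others *auxiliary*.

**Median principle.** Consider at most $n$ intervals. Suppose that on each of them a one-block estimator has uniform error at most $\epsilon$ with probability at least $7/8$. By Hoeffding's inequality, the pointwise median over $B$ blocks has error at most $\epsilon$ on all the intervals, except with probability $ne^{-9B/32}\le n^{-3}$. For complex quantities we treat real and imaginary parts separately.

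Define
$$b=\max\{(Nr)^{-\frac1{2d+3}},\,N^{-\frac1{2d+1}}\},\qquad h=\max\{(Nr^{5/2})^{-\frac1{2d+3}},\,(Nr^{1/2})^{-\frac1{2d+1}},\,N^{-1}\},\tag{2.3}$$
and put $\ell=r^{-1/2}$ and $\beta=b^{d+1}+N^{-1/2}$. Note that $h\le b$ and $\beta\le2N^{-2/5}$. Replacing $r$ by $\min(r,N^{4d})$ changes neither $b$ nor $h$. For the upper bounds we therefore discard surplus measurements and assume $r\le N^{4d}$.

**Lemma 2.1.** *Each of $r^{-3/4}b^d$, $\ell b^{2d}$ and $\min(\beta,\ell b^d)$ is at most $2h^d$. Moreover,*
$$\frac1{Nh}+\frac1{Nr^2h^3}\le2\min(1,\,h^{2d}/\ell).\tag{2.4}$$

*Proof.* Comparing the entries in (2.3) gives $r^{-3/4}b^d\le h^d$. It also shows that each summand in (2.4) is at most $h^{2d}/\ell$. The first summand is at most $1$. The second is at most the first if $rh\ge1$, and at most $r^{1/2}h^{2d}\le1$ otherwise.

If $r\ge N^{2/(2d+1)}$, then $b=N^{-1/(2d+1)}$ and $\ell b^d\le h^d$, which gives the remaining claims. Otherwise $b=(Nr)^{-1/(2d+3)}\le\ell$, so $\ell b^{2d}\le b^d/r\le h^d$. In this case $h^{2d}\ge\ell/(Nb)\ge\max(N^{-1},b^{2d+2})$, so $\beta\le2h^d$. ∎

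## 3. Deterministic Relations for Parameter Identification

Write $\Phi_f(t)=\exp\int_0^tf$. Let $\bar\mu$ be a deterministic function with $\|\bar\mu\|_{C^d}\le L$. Later it will be zero, or a drift estimate computed from other paths. For a generic path, set
$$Z=\frac X{\Phi_{\bar\mu}},\quad V_j=\frac{Y_j}{\Phi_{\bar\mu}(T_j)},\quad v=\frac{\sigma^2}{\Phi_{\bar\mu}^2},\quad\zeta=\frac\xi{\Phi_{\bar\mu}},\quad\delta=\mu-\bar\mu,\quad q=\Phi_\delta.$$
Then
$$dZ=\delta Z\,dt+d\mathcal L,\qquad\mathcal L(t)=\mathcal W(t)+\int_0^t\zeta\,d\tilde P,\qquad\mathcal W(t)=\int_0^t\frac{\sigma}{\Phi_{\bar\mu}}\,dW.$$
The $C^d$ norms of $v$ and $\zeta$ are bounded. With $\kappa=e^{-L}/L$ we have $\|\zeta\|\le1/\kappa$, and for $t\in A$,
$$\theta(t):=(v(t),\lambda,\zeta(t))\in\mathcal K:=[0,Le^{2L}]\times[L^{-1},L]\times\{z:\kappa\le|z|\le1/\kappa\}.$$
Let $\Xi_0=1+\|\mathcal W\|+P(1)$ and $\Xi=\Xi_0+|X(0)|$. The variable $\Xi_0$ has bounded moments of every order and is independent of $X(0)$. Grönwall's inequality and the Itô isometry give
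$$\|Z-qX(0)\|\lesssim\Xi_0,\qquad\|Z\|\lesssim\Xi,\qquad\mathbb E|Z(t)-Z(s)|^2\lesssim|t-s|.\tag{3.1}$$

**Definition 3.1.** An *instrument* for $I=[a,a']$ is a measurable function $\Omega$ of the auxiliary pairs $(T_j,V_j)$ that is continuous and of linear growth in the $V_j$, and that does not depend on $V_j$ when $T_j\in I$. For $s\in I$, let $g_s(z)$ be the expectation of $\Omega$ after $zq(T_j)/q(s)$ has been added to every $V_j$ with $T_j>a'$.

Thus $g_s(z)$ is the mean of the instrument when a jump of size $z$ is inserted into $Z$ at time $s$.

**Proposition 3.2.** *If $\Omega$ is an instrument for $I$, then $F(s)=\mathbb E[Z(s)\Omega]$ is $C^1$ on $I$, and*
$$F'(s)=\delta(s)F(s)+v(s)g_s'(0)+\lambda\zeta(s)\{g_s(\zeta(s))-g_s(0)\}.\tag{3.2}$$
*The second term is read as zero if $v\equiv0$ on $I$. Suppose further that a smooth function $g$ satisfies $|g_s(z)-g(z)|\le\epsilon|z|$ for $s\in I$ and $|z|\le1/\kappa$. Then*
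$$\big\|F'-vg'(0)-\lambda\zeta\{g(\zeta)-g(0)\}\big\|_I\lesssim\epsilon+\|\delta\|\,(\mathbb E|\Omega|^2)^{1/2}.\tag{3.3}$$

*Proof.* We have $Z/q=X(0)+S$, where $S(t)=\int_0^tq^{-1}d\mathcal L$. The driving noise on $I$ enters $\Omega$ only through $\Theta=S(a')-S(a)$. Integrating out all other variables, which are independent of that noise, turns $\Omega$ into $\gamma(\Theta)$, with $\gamma$ continuous and of linear growth.

Put $\bar\gamma(z)=\mathbb E\gamma(\Theta+z)$, so that $g_s(z)=\bar\gamma(z/q(s))$. By (2.1) and (2.2),
$$\frac{F(s)}{q(s)}-\frac{F(a)}{q(a)}=\mathbb E[(S(s)-S(a))\gamma(\Theta)]=\int_a^s\Big[\frac v{q^2}\bar\gamma'(0)+\frac{\lambda\zeta}q\big\{\bar\gamma(\zeta/q)-\bar\gamma(0)\big\}\Big]dt.$$
Differentiation gives (3.2). The hypothesis on $g$ implies $g_s(0)=g(0)$ and, when $v\not\equiv0$ on $I$, $|g_s'(0)-g'(0)|\le\epsilon$. Bounding $F$ by Cauchy–Schwarz gives (3.3). ∎

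Our first instruments are $E_u=\mathbf 1\{T_r>a_+\}e^{\mathrm iuV_r}$. Put $\varphi_u=\mathbb EE_u$ and
$$\Psi_u(v,\lambda,\zeta)=\mathrm iuv+\lambda\zeta(e^{\mathrm iu\zeta}-1).$$
Since $\operatorname{Re}\varphi_u\ge\mathbb P(T_r>a_+)(1-Cu^2)$, we can fix a constant $u_0\in(0,\kappa]$ such that $|\varphi_u|\ge c$ for $u\in\mathcal U:=\{u_0,2u_0\}$.

**Corollary 3.3.** *Let $F_u(s)=\mathbb E[Z(s)E_u]$. Then $\|F_u'-\varphi_u\Psi_u(\theta(\cdot))\|_A\lesssim\|\delta\|$ for $u\in\mathcal U$. Moreover,*
$$|\theta_1-\theta_2|\lesssim\sum_{u\in\mathcal U}|\Psi_u(\theta_1)-\Psi_u(\theta_2)|\qquad(\theta_1,\theta_2\in\mathcal K).\tag{3.4}$$

*Proof.* The first claim is (3.3) with $g(z)=\varphi_ue^{\mathrm iuz}$.

On $\mathcal K$, the quantity $-\operatorname{Re}\Psi_{u_0}=\lambda\zeta(1-\cos u_0\zeta)$ is bounded away from zero and has the sign of $\zeta$. Also
$$\operatorname{Re}\Psi_{2u_0}/\operatorname{Re}\Psi_{u_0}=2(1+\cos u_0\zeta),\qquad u_0\kappa\le u_0|\zeta|\le1.$$
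These relations recover $\zeta$, and then $\lambda$, by Lipschitz operations. Finally $v$ is read off from $\operatorname{Im}\Psi_{u_0}=u_0v+\lambda\zeta\sin u_0\zeta$. ∎

The mean $m=\mathbb EX=m(0)\Phi_\mu$ identifies $\mu$. Taking $\bar\mu=\mu$ in the corollary shows that two measurements per path identify $\lambda$, and identify $\sigma^2$ and $\xi$ on $A$.

## 4. Estimation of the Drift, Diffusion and Jump Coefficients

Given a block, an interval $I$ and an instrument $\Omega$, let $\hat F_{I,\Omega}$ minimize
$$\sum_{i\in\text{block}}\ \sum_{j\le r_1}\mathbf 1\{T_{ij}\in I\}\,|V_{ij}\Omega_i-Q(T_{ij})|^2$$
over polynomials $Q$ of degree at most $d$. Whenever a linear system is singular, we take its solution to be zero.

### 4.1. The estimators $\hat\mu$, $\hat\sigma^2$ and $\hat\lambda$

*Drift estimator.* Use the first group, with $\bar\mu=0$. Partition $[0,1]$ into equal intervals $I$ of length in $[b,2b]$. Let $\hat m$ and $\hat m_1$ be the medians over blocks of $\hat F_{I,1}$ and $\hat F_{I,1}'$. Among pairs $(x,f)$ with $L^{-1}\le|x|\le L$ and $\|f\|_{C^d}\le L$, choose $(\hat x,\hat\mu)$ for which
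$$\beta^{-1}\|x\Phi_f-\hat m\|+b^{-d}\|xf\Phi_f-\hat m_1\|\tag{4.1}$$
is within $1$ of its infimum. Searching a countable dense set makes the choice measurable. From now on $\bar\mu=\hat\mu$.

*Diffusion estimator and preliminary jump estimator.* Use the second group, and partition $A$ in the same way. Let $\hat f_u$ be the median of $\hat F_{I,E_u}'$, and let $\hat\varphi_u$ be the median of the block averages of $E_u$. For $t\in A$, let $\tilde\theta(t)=(\tilde v(t),\tilde\lambda(t),\tilde\zeta(t))$ be a measurable minimizer over $\theta\in\mathcal K$ of
$$\sum_{u\in\mathcal U}|\hat f_u(t)-\hat\varphi_u\Psi_u(\theta)|.\tag{4.2}$$
Set $\hat\sigma^2=\Phi_{\hat\mu}^2\tilde v$, $\hat\lambda=\tilde\lambda(a_-)$ and $\tilde\xi=\Phi_{\hat\mu}\tilde\zeta$.

### 4.2. The estimator $\hat\xi$

Here we assume $a_->0$ and use the third group. The construction involves large constants $p_0$, $r_0$ and $C_0$, which the proofs fix in that order. If $r<r_0$, put $\hat\xi=\tilde\xi$. Otherwise proceed as follows. We suppose $\tilde\zeta(a_-)>0$. In the opposite case, change the signs of the data and of $\tilde\zeta$, and change the sign of the result at the end.

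*Windows and cells.* Partition $A$ into equal *windows* of length $H\in[C_0h,2C_0h]$. Divide each window into $K=d+\lceil rH\rceil$ equal *cells* $I_k=[t_k,t_k+\Delta]$, $0\le k<K$. With constants independent of $C_0$,
$$K\Delta=H,\qquad r\Delta\le1,\qquad\Delta\asymp\min(H,1/r),\qquad K\lesssim r.$$

*Locating and measuring a jump.* For one path and a scale $x>0$, let $D_k(x)$ be the average of the auxiliary $V_j$ with $T_j\in(t_k+\Delta+x,\,t_k+\Delta+2x]$, minus the average of those with $T_j\in[t_k-2x,\,t_k-x)$. Put
$$M_k=\min\{D_k(2^p/r):\ p\in\mathbb N,\ p\ge p_0,\ 2^p\le r^{1/4}\},\qquad J_k=D_k(\ell).$$
For $r\ge r_0$, the intervals used here are disjoint and lie in $[0,1]$. Call the design *admissible* for the cell if, at each scale $x$ used, both intervals contain at least $rx/(4L)$ auxiliary times. If it is not admissible, set $M_k=-\infty$ and $J_k=0$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[-\infty,\kappa/4]$ and to $1$ on $[\kappa/2,\infty)$. The instrument $\Pi_k=\chi(M_k)$ signals a jump near $I_k$, and $J_k$ measures its size.

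*The estimating equations.* For $\theta=(v,\lambda,\zeta)$, define the correction
$$\Gamma_k(\theta)=v\{\chi'(M_k)(J_k-\zeta)+\chi(M_k)\}+\lambda\zeta\{\chi(M_k+\zeta)J_k-\chi(M_k)(J_k-\zeta)\}.\tag{4.3}$$
In each block, let $\bar\Gamma_k$ be the average of $\Gamma_k(\tilde\theta(t_k))$ over the paths, and put
$$\hat a_k=\hat F'_{I_k,\Pi_k}(t_k),\qquad\hat y_k=\hat F'_{I_k,\Pi_kJ_k}(t_k)-\bar\Gamma_k.$$
Let $\hat Q$ be the polynomial of degree less than $d$ that solves the weighted least squares equations
$$\sum_{k<K}\{\hat y_k-\hat a_k\hat Q(t_k)\}(k/K)^\alpha=0,\qquad0\le\alpha<d.\tag{4.4}$$
On the window, $\hat\xi$ is $\Phi_{\hat\mu}$ times the pointwise median of $\hat Q$ over the blocks.

## 5. Main Results: Convergence Rates and Their Optimality

We begin with the least squares fits. Let $\mathcal T$ be the $\sigma$-field generated by the probe times of a block. Probe times and probe errors are independent of $(Z,\Omega)$. Hence $\mathbb E[V_{ij}\Omega_i\mid\mathcal T]=F(T_{ij})$ for $j\le r_1$, with $F(s)=\mathbb E[Z(s)\Omega]$. Write $\hat F=\hat F_{I,\Omega}$ and $\bar F=\mathbb E[\hat F\mid\mathcal T]$.

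**Lemma 5.1.** *Let $I=[a,a+\Delta]$ with $Nr\Delta\ge\sqrt N$. There is an event $\mathcal E_I\in\mathcal T$ with $\mathbb P(\mathcal E_I^c)\le Ce^{-c\sqrt N}$ such that the following hold.*

*(i) On $\mathcal E_I$, the coefficient of $((t-a)/\Delta)^\alpha$ in $\hat F$ is $\sum_{i,j}w^\alpha_{ij}V_{ij}\Omega_i$. The weights are $\mathcal T$-measurable, and $|w_{ij}^\alpha|\lesssim\mathbf 1\{T_{ij}\in I\}/(Nr\Delta)$.*

*(ii) Suppose $\|F'-\Psi\|_I\le\epsilon$ for a function $\Psi$ of bounded $C^d$ norm. Then, on $\mathcal E_I$,*
$$\Delta^{-1}\|\bar F-F\|_I+\|\bar F'-\Psi\|_I\lesssim\Delta^d+\epsilon.$$

*(iii) If $|\Omega|\le1$, then*
$$\mathbb E[\|\hat F-\bar F\|_I^2;\mathcal E_I]\lesssim\frac1{Nr\Delta}+\frac1N,\qquad\mathbb E[\|\hat F'-\bar F'\|_I^2;\mathcal E_I]\lesssim\frac1{Nr\Delta^3}+\frac1{N\Delta}.$$

*Proof.* Cut $I$ into $2d+1$ equal pieces. Let $\mathcal E_I$ be the event that each piece contains between $cNr\Delta$ and $CNr\Delta$ probe times. Chernoff's bound gives its probability.

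Put $x_{ij}=\mathbf 1\{T_{ij}\in I\}\big(((T_{ij}-a)/\Delta)^\alpha\big)_{0\le\alpha\le d}$. Choosing one time from every second piece gives a Vandermonde matrix with bounded inverse. On $\mathcal E_I$ there are at least $cNr\Delta$ disjoint such choices. So the least eigenvalue of $\sum x_{ij}x_{ij}^\top$ is $\gtrsim Nr\Delta$. Therefore $w^\alpha_{ij}=\gamma_\alpha^\top x_{ij}/(Nr\Delta)$ with $|\gamma_\alpha|\le C$, which proves (i).

For (ii), integrate the Taylor polynomial of $\Psi$ of degree $d-1$, starting from $F(a)$. The result is within $C\Delta(\Delta^d+\epsilon)$ of $F$. The fit reproduces this polynomial, and $\sum|w_{ij}^\alpha|\lesssim1$.

For (iii), write $V_{ij}$ as the sum of $Z_i(a)$, $Z_i(T_{ij})-Z_i(a)$ and the error. By (3.1), the conditional variance of the $\alpha$th coefficient is at most a constant times
$$\sum_i\Big(\sum_jw_{ij}^\alpha\Big)^2+\Delta\sum_i\Big(\sum_j|w_{ij}^\alpha|\Big)^2+\sum_{i,j}(w_{ij}^\alpha)^2.\tag{5.1}$$
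By (i), $\mathbb E[\sum_i(\sum_j|w_{ij}^\alpha|)^2;\mathcal E_I]\lesssim(Nr\Delta)^{-1}+N^{-1}$. This gives the first bound.

If $\alpha\ge1$, the weights sum to zero, because the fit reproduces constants. With $x_i=\sum_jx_{ij}$, it follows that
$$\sum_i(\gamma_\alpha^\top x_i)^2\le\sum_i\big(\gamma_\alpha^\top(x_i-\mathbb Ex_1)\big)^2\lesssim\sum_i|x_i-\mathbb Ex_1|^2.$$
The last sum has mean $O(Nr\Delta)$. So (5.1) has mean $O((Nr\Delta)^{-1}+\Delta/N)$ on $\mathcal E_I$. Dividing by $\Delta^2$ gives the second bound. ∎

The next three results are proved in Section 6. The first concerns the estimators of Section 4.1.

**Theorem 5.2.** *For large $n$, every $r\ge2$ and every model in $\mathcal P$, with probability at least $1-Cn^{-3}$,*
$$\|\hat\mu-\mu\|\lesssim b^d,\qquad\|q-1\|\lesssim\beta,\qquad\|\tilde\theta-\theta\|_A\lesssim b^d.\tag{5.2}$$
*In particular, $\|\hat\sigma^2-\sigma^2\|_A+\|\tilde\xi-\xi\|_A+|\hat\lambda-\lambda|\lesssim b^d$.*

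The second concerns one path of the third group and one window. Put
$$\Omega_k=\Pi_k\,(J_k-\zeta(t_k)),\qquad R_k=\sum_{j\le r_1}\mathbf 1\{T_j\in I_k\}|V_j|.$$

**Proposition 5.3.** *Fix $\hat\mu$ satisfying the first two bounds of (5.2). Replace (A3) by $\mathbb EX(0)^4\le L$ and $|X(0)|\le N^{1/3}$. For a suitable $p_0$, and for large $r$ and $n$, the following hold with constants independent of $C_0$.*

*(i) $\mathbb P(M_k>\kappa/4)\lesssim1/r$ and $\mathbb P(M_k\ge-\kappa/4)\ge1/2$.*

*(ii) $\mathbb EJ_k^2\lesssim\ell$ and $\mathbb E\Omega_k^2\lesssim r^{-3/2}$.*

*(iii) $\mathbb E(\sum_kR_k\Pi_k)^2\lesssim H$ and $\mathbb E(\sum_kR_k|\Omega_k|)^2\lesssim H\ell$.*

*(iv) If $\psi$ is bounded by $1$ and $1$-Lipschitz, then $|\mathbb E[\psi(M_k)J_k]|\lesssim r^{-3/4}+\ell b^d$.*

The third concerns the submodel
$$\mu=0,\qquad\sigma=\lambda=X(0)=1,\qquad U_{ij}\sim\mathcal N(0,1),\qquad T_{ij}\text{ uniform}.\tag{5.3}$$
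Let $\mathbb P_\xi$ be the law of the data from one path. Fix a smooth $\phi_0$ supported in $(0,1)$, with $\int\phi_0=0$ and $\|\phi_0\|=1$.

**Proposition 5.4.** *Let $[a,a+h]\subset A$, $0<\epsilon\le h$ and $\phi(t)=\epsilon\phi_0((t-a)/h)$. For every $r\ge2$,*
$$\mathrm{KL}(\mathbb P_{1+\phi}\|\mathbb P_1)\lesssim r^{1/2}h\,\epsilon^2\min(1,rh)^2.$$

We can now prove the main theorem. By (2.3),
$$h^d\asymp(Nr^{5/2})^{-\frac d{2d+3}}+(Nr^{1/2})^{-\frac d{2d+1}}+N^{-d},\qquad N\asymp\frac n{\log n}.$$

**Theorem 5.5.** *Let $A\subset(0,1)$. There are $c,C>0$ and $n_0$, depending only on $(d,L,A)$, such that the following hold for all $n\ge n_0$ and all $r\ge2$.*

*(i) The estimator of Section 4.2 satisfies*
$$\sup_{\mathcal P}\ \mathbb P\big(\|\hat\xi-\xi\|_A>Ch^d\big)\le n^{-2}.$$
*Hence $\|\hat\xi-\xi\|_A=O(h^d)$ almost surely, along any sequence $r=r(n)$.*

*(ii) Every estimator $\check\xi$, possibly randomized, satisfies*
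$$\sup_{\mathcal P}\ \mathbb P\big(\|\check\xi-\xi\|_A\ge ch^d\big)\ge\tfrac12.$$
*This remains true within the submodel (5.3).*

*The same statements hold for the estimation of $\xi^2$, with $\hat\xi^2$ in (i).*

*Proof of (i).* If $r<r_0$, then $b^d\lesssim h^d$ and Theorem 5.2 applies. Let $r\ge r_0$, and condition on first two groups for which (5.2) holds. On $A$, the function $\zeta$ has constant sign, and for large $n$ this is the sign of $\tilde\zeta$. We may thus assume $\zeta\ge\kappa$ on $A$.

Fix a window and a block. Since $\xi=\Phi_{\hat\mu}\zeta$ exactly, the median principle reduces the claim to the following: with probability at least $7/8$, $|\hat Q-\zeta|\lesssim h^d$ throughout the window.

Replacing each $X_i(0)$ by $X_i(0)\mathbf 1\{|X_i(0)|\le N^{1/3}\}$ alters the block with probability at most $LN^{-1/3}$. We make this replacement, so that Proposition 5.3 applies. Proposition 3.2 and Lemma 5.1 remain valid, since their proofs do not use the lower bound in (A3). Let $\mathcal E=\bigcap_k\mathcal E_{I_k}$. As $Nr\Delta\gtrsim N\min(rh,1)\ge N^{4/5}$ and $K\lesssim N^{4d}$, we have $\mathbb P(\mathcal E^c)\to0$. Until $C_0$ is fixed in Step 4, constants do not depend on it.

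**Step 1. Conditional means.** By (5.2) and Lemma 2.1,
$$|q(t)/q(s)-1|\lesssim\min(\beta,\ell b^d)\lesssim h^d\qquad\text{for }|t-s|\le3\ell.$$
Insert a jump of size $z$ at $s\in I_k$. On an admissible design, every $D_k(x)$ in use then increases by $z(1+O(h^d))$, and so do $M_k$ and $J_k$. Thus (3.3) holds with $\epsilon\lesssim h^d$ for the instruments $\Pi_k$ and $\Omega_k$, with respectively
$$g(z)=\mathbb E\chi(M_k+z),\qquad g(z)=\mathbb E[\chi(M_k+z)(J_k+z-\zeta(t_k))].$$
Both functions have bounded derivatives of each order on $|z|\le1/\kappa$. So $\Psi=vg'(0)+\lambda\zeta\{g(\zeta)-g(0)\}$ has bounded $C^d$ norm, and Lemma 5.1(ii) applies.

For $\Pi_k$, Proposition 5.3(i) gives $g(\zeta(t_k))\ge1/2$ and $g(0)+|g'(0)|\lesssim1/r$. If $r_0$ and $n$ are large, it follows that
$$c\le\mathbb E[\hat a_k\mid\mathcal T]\le C\quad\text{on }\mathcal E.\tag{5.4}$$

For $\Omega_k$, comparison with (4.3) shows that $\Psi(t_k)=\mathbb E\Gamma_k(\theta(t_k))$. The last term of (3.3) is $O(b^dr^{-3/4})=O(h^d)$. Put $\hat s_k=\hat F'_{I_k,\Omega_k}(t_k)$. Then
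$$\mathbb E[\hat s_k\mid\mathcal T]=\mathbb E\Gamma_k(\theta(t_k))+O(H^d)\quad\text{on }\mathcal E.\tag{5.5}$$

**Step 2. The correction.** The gradient of $\theta\mapsto\mathbb E\Gamma_k(\theta)$ is a combination, with bounded coefficients, of
$$\mathbb E\chi(M_k),\qquad\mathbb E\chi'(M_k),\qquad\mathbb E[\chi(M_k+z)J_k],\qquad\mathbb E[\chi'(M_k+z)J_k],$$
where $z\in\{0,\zeta\}$. By Proposition 5.3(i) and (iv), it is $O(r^{-3/4}+\ell b^d)$. By parts (i) and (ii), $\mathbb E\Gamma_k(\theta)^2\lesssim\ell$ on $\mathcal K$. Hence (5.2) and Lemma 2.1 give
$$\big(\mathbb E|\bar\Gamma_k-\mathbb E\Gamma_k(\theta(t_k))|^2\big)^{1/2}\lesssim(\ell/N)^{1/2}+b^d(r^{-3/4}+\ell b^d)\lesssim h^d.\tag{5.6}$$

**Step 3. Conditional variances.** Let $c_k\in[-1,1]$ be deterministic. By Lemma 5.1(i), on $\mathcal E$ the contribution of path $i$ to $K^{-1}\sum_kc_k\hat a_k$ has absolute value at most $C(KNr\Delta^2)^{-1}\sum_kR_{ik}\Pi_{ik}$. These contributions are independent given $\mathcal T$. Proposition 5.3(iii) and (2.4) give
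$$\mathbb E\Big[\operatorname{Var}\Big(\frac1K\sum_kc_k\hat a_k\,\Big|\,\mathcal T\Big);\mathcal E\Big]\lesssim\frac{NH}{(KNr\Delta^2)^2}=\frac1{NH(r\Delta)^2}\lesssim\frac1{NH}+\frac1{Nr^2H^3}\lesssim\frac1{C_0}.\tag{5.7}$$
The same argument with $|\Omega_{ik}|$ in place of $\Pi_{ik}$ gives
$$\mathbb E\Big[\operatorname{Var}\Big(\frac1K\sum_kc_k\hat s_k\,\Big|\,\mathcal T\Big);\mathcal E\Big]\lesssim\frac\ell{NH(r\Delta)^2}\lesssim h^{2d}.\tag{5.8}$$

**Step 4. Solving the equations.** Let $Q_0$ be the Taylor polynomial of $\zeta$ at $t_0$ of degree $d-1$. Let $\mathbf x$ be the coefficient vector of $\hat Q-Q_0$ in powers of $(t-t_0)/H$. By linearity of the fit, $\hat y_k-\zeta(t_k)\hat a_k=\hat s_k-\bar\Gamma_k$. So (4.4) reads $\mathbf G\mathbf x=\mathbf z$, where
$$\mathbf G_{\alpha\alpha'}=\frac1K\sum_k\hat a_k(k/K)^{\alpha+\alpha'},\qquad\mathbf z_\alpha=\frac1K\sum_k\big\{\hat s_k-\bar\Gamma_k+\hat a_k(\zeta-Q_0)(t_k)\big\}(k/K)^\alpha.$$
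The matrices with entries $K^{-1}\sum_k(k/K)^{\alpha+\alpha'}$ are positive definite for $K\ge d$ and converge to the Hilbert matrix. Their eigenvalues are therefore bounded below uniformly in $K$. By (5.4), the same is true of $\mathbb E[\mathbf G\mid\mathcal T]$ on $\mathcal E$.

By (5.7) and Chebyshev's inequality, we can now fix $C_0$ so that $\|\mathbf G^{-1}\|\le C$ on $\mathcal E$, outside an event of probability $1/32$. By (5.4)–(5.8) and $|\zeta-Q_0|\lesssim H^d$, we have $\mathbb E[|\mathbf z|^2;\mathcal E]\lesssim H^{2d}$. So $|\mathbf z|\le CH^d$ on $\mathcal E$, outside another event of probability $1/32$. For large $n$ all the exceptional events together have probability at most $1/8$. Off them, $|\mathbf x|\lesssim h^d$, as required.

The almost sure statement follows from the Borel–Cantelli lemma.

*Proof of (ii).* We work in (5.3). Suppose first that $h$ equals one of the first two entries of its maximum in (2.3). Then $r^{1/2}h^{2d+1}\min(1,rh)^2\le1/N$.

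Choose $\mathsf M\gtrsim1/h\ge N^{1/(2d+3)}$ disjoint intervals of length $h$ in $A$. Let $\phi_1,\dots,\phi_{\mathsf M}$ be the corresponding bumps of Proposition 5.4, with $\epsilon=c_1h^d$. For small $c_1$ we have $\|\phi_j\|_{C^d}\le1/2$. So the functions $1+\phi_j$ define models in $\mathcal P$, at mutual distance $\epsilon$. Moreover,
$$n\,\mathrm{KL}(\mathbb P_{1+\phi_j}\|\mathbb P_1)\lesssim c_1^2\,n/N\lesssim c_1^2\log\mathsf M.$$
For small $c_1$, Fano's inequality gives the claim.

Now suppose $h=1/N$. Put $h'=(\log n)/(2n)\asymp h$. Take $\mathsf M\asymp1/h'$ disjoint bumps of width $h'$ and height $\epsilon=c_1(h')^d$. Let $\xi=1+\sum_j\vartheta_j\phi_j$, where the $\vartheta_j\in\{0,1\}$ are independent fair bits. Reveal the complete paths, which can only help. Their increments on different intervals are independent, and those on the $j$th interval depend only on $\vartheta_j$.

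With probability $e^{-nh'}=n^{-1/2}$, no path jumps in the $j$th interval. Given this, the two possible laws are those of $n$ Brownian motions whose drifts differ by $\phi_j$. Their divergence is at most $nh'\epsilon^2/2\to0$. By Pinsker's inequality, the Bayes error for $\vartheta_j$ is therefore at least $n^{-1/2}/4$ for large $n$.

By independence, any procedure recovers all the bits with probability at most $(1-n^{-1/2}/4)^{\mathsf M}\to0$. An estimator with uniform error below $\epsilon/2$ would recover them all. This proves (ii).

The statements for $\xi^2$ follow because $\xi$ is bounded, and because every function used in the proof of (ii) is at least $1/2$. ∎

The lower bound on $|\xi|$ is needed, as the next result shows.

**Proposition 5.6.** *Fix $r$ and $t\in A$, let $\lambda=1$ be known, and remove the condition $|\xi|\ge L^{-1}$ from (A2). There is $c_r>0$ such that, for all sufficiently large $n$, every estimator of $\xi^2(t)$ errs by at least $c_rn^{-1/3}$ with probability at least $1/4$ in some model. For $\xi(t)$, the same holds with $c_rn^{-1/6}$.*

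**Remark (Discussion of rates).** The jump coefficient can be estimated uniformly faster than $n^{-1/2}$ once $r$ exceeds $n^{1/d}$ by a suitable power of $\log n$. In contrast, (1.2) never falls below $N^{-d/(2d+2)}$.

Without a lower bound on $|\xi|$, Proposition 5.6 rules out the rate $h^d$ for $\xi$ as a uniform rate for every $d$. It also rules out the rate (1.2) for $\xi^2$ when $d\ge5$.

Theorem 5.5 concerns interior intervals, because $J_k$ uses data on both sides of a jump. When $a_-=0$ we obtain only the rate $b^d$ of Theorem 5.2. We make no optimality claim for $\hat\mu$, $\hat\sigma^2$ or $\hat\lambda$. The tuning of all the estimators uses $d$ and $L$.

## 6. Proofs of the Intermediate Results

### 6.1. Proof of Theorem 5.2

Apply Lemma 5.1 to the first group with $\Omega=1$, $F=m$, $\Psi=\mu m$ and $\Delta\asymp b$. By (2.3), $(Nrb^3)^{-1}+(Nb)^{-1}\le2b^{2d}$. Markov's inequality and the median principle give $\|\hat m-m\|\lesssim\beta$ and $\|\hat m_1-m'\|\lesssim b^d$.

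So (4.1) is bounded at $(m(0),\mu)$, and therefore also at $(\hat x,\hat\mu)$. It follows that
$$\|\hat x\Phi_{\hat\mu}-m\|\lesssim\beta,\qquad\|\hat x\hat\mu\Phi_{\hat\mu}-m'\|\lesssim b^d.$$
Both $m$ and $\hat x\Phi_{\hat\mu}$ are bounded away from zero, and $\beta\lesssim b^d$. Taking ratios gives $\|\hat\mu-\mu\|\lesssim b^d$. Evaluating the first bound at $0$ gives $|\hat x-m(0)|\lesssim\beta$, and hence $\|q-1\|\lesssim\beta$.

Now condition on such a first group. Corollary 3.3, Lemma 5.1 and the median principle give, for $u\in\mathcal U$,
$$\|\hat f_u-\varphi_u\Psi_u(\theta(\cdot))\|_A\lesssim b^d,\qquad|\hat\varphi_u-\varphi_u|\lesssim N^{-1/2}\le b^d.$$
So (4.2) is $O(b^d)$ at $\theta(t)$, and therefore at $\tilde\theta(t)$, uniformly on $A$. Since $|\hat\varphi_u|\ge c$ for large $n$, (3.4) completes the proof. ∎

### 6.2. Proof of Proposition 5.3

Let $I_k^+$ be the closed $2r^{-3/4}$-neighborhood of $I_k$. Its length is at most $5r^{-3/4}$. Given the times, $M_k$ uses only measurements in $I_k^+$, and $J_k$ uses only measurements outside it. Write $\|\cdot\|_X$ for the conditional $L^2$ norm given $(X(0),W,P)$. Sums over $\tau$ run over the jump times of $P$.

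**Step 1. A regular event.** Let $\mathcal G$ be the event that $\Xi_0\le r^{1/2}$ and that $\mathcal W$ oscillates by at most $\kappa/16$ on every interval of length $5r^{-3/4}$. Markov's inequality and the Gaussian maximal inequality give $\mathbb P(\mathcal G^c)\lesssim r^{-8}$. Since $X(0)$ is independent of $(W,P)$,
$$\mathbb E[\Xi^4;\mathcal G^c]\lesssim r^{-4}.\tag{6.1}$$
The process $Z$ with its jumps removed is
$$q(t)X(0)+\int_0^t\{\delta\,(Z-qX(0))-\lambda\zeta\}\,ds+\mathcal W(t).$$
By (3.1), on $\mathcal G$ its oscillation on any $I_k^+$ is at most $C\beta N^{1/3}+Cr^{-1/4}+\kappa/16$. Since $\beta\le2N^{-2/5}$, this is at most $\kappa/8$ for large $n$ and $r$.

**Step 2. Localization.** Condition on the path and on an admissible design. Let $U^{(p)}$ be the part of $D_k(2^p/r)$ due to measurement errors. These variables are independent and centered, with variances $O(2^{-p})$. By Chebyshev's inequality we can choose $p_0$ so that
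$$\sum_{p\ge p_0}\mathbb P(|U^{(p)}|>\kappa/8)\le2^{-16}.$$
Chebyshev's inequality for the binomial counts shows that the design is inadmissible with probability $O(2^{-p_0}+\ell)$. Enlarge $p_0$ so that this is at most $1/4$ for large $r$.

We have $M_k\ge-\kappa/4$ whenever $\mathcal G$ holds, the design is admissible, $I_k^+$ contains no jump, and all $|U^{(p)}|\le\kappa/8$. This proves the second claim of (i).

Next let $y$ be the distance from $I_k$ to the nearest jump time, with $y=\infty$ if there is none. On $\mathcal G$, the event $M_k>\kappa/4$ forces $U^{(p)}>\kappa/8$ at every scale with $2^{p+1}<ry$. There are at least $\log_2\min(1+ry,r^{1/4})-C$ such scales. So the conditional probability of this event is $O(\min(1+ry,r^{1/4})^{-16})$. Put
$$w_k(t)=(1+r\operatorname{dist}(t,I_k))^{-2}\,\mathbf 1\{t\in I_k^+\}.$$
We obtain
$$\|\Pi_k\|_X\le\|\mathbf 1\{M_k>\kappa/4\}\|_X\lesssim r^{-2}+\sum_\tau w_k(\tau)\quad\text{on }\mathcal G.\tag{6.2}$$

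**Step 3. The size of a located jump.** Given the path and an admissible design, the error part of $J_k$ is independent of $M_k$ and has variance $O(1/(r\ell))=O(\ell)$. The rest of $J_k-\zeta(t_k)$ is always $O(\Xi)$. For every jump time $\tau\in I_k^+$ it is also $O(\omega(\tau))$, where
$$\omega(\tau)=\ell^{1/2}+\ell\,\Xi+\operatorname*{osc}_{[\tau-4\ell,\tau+4\ell]\cap[0,1]}\mathcal W+\#\{\tau'\ne\tau:|\tau'-\tau|\le4\ell\}.$$
Indeed, each increment of $Z$ averaged in $J_k$ contains the jump at $\tau$ and has endpoints within $4\ell$ of $\tau$. Also $|\zeta(\tau)-\zeta(t_k)|\lesssim\ell$. Thus $\|\Omega_k\|_X\lesssim\Xi$ always, and
$$\|\Omega_k\|_X\lesssim r^{-2}\Xi+\sum_\tau w_k(\tau)\omega(\tau)\quad\text{on }\mathcal G.\tag{6.3}$$

**Step 4. Summation.** For any deterministic $w$ with $0\le w\le C$,
$$\mathbb E\Big[\Xi^2\Big(\sum_\tau w(\tau)\Big)^2\Big]\lesssim\int w,\qquad\mathbb E\Big[\Xi^2\Big(\sum_\tau w(\tau)\omega(\tau)\Big)^2\Big]\lesssim\ell\int w.\tag{6.4}$$
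To see this, bound each squared sum by $P(1)$ times the sum of squares. Then condition on $(X(0),W,P(1))$, which determines $\Xi$ and leaves the jump times i.i.d. uniform. The first bound follows at once. The second expectation is at most a constant times
$$\int w(t)\,\mathbb E\Big[\Xi^2P(1)^2\Big\{\ell+\ell^2\Xi^2+\Big(\operatorname*{osc}_{[t-4\ell,t+4\ell]\cap[0,1]}\mathcal W\Big)^2+\ell P(1)^2\Big\}\Big]dt.$$
The inner expectation is $O(\ell)$. Here we use that the oscillation has fourth moment $O(\ell^2)$, and that $X(0)$ is independent of $(W,P)$ with a bounded fourth moment.

Take $w=w_k$, for which $\int w\lesssim1/r$. Then (6.1)–(6.4) give the first claim of (i) and the second claim of (ii). The first claim of (ii) follows from (3.1) and the variance bound in Step 3.

Now take $w=\sum_kw_k$. This function is bounded, because either $K=d+1$ or $r\Delta\ge1/(d+2)$. Its integral is $O(K/r)$. Given the path, $R_k$ is independent of the auxiliary data, and $\|R_k\|_X\lesssim(r\Delta)^{1/2}\Xi$ because $r\Delta\le1$. The conditional Minkowski inequality gives
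$$\mathbb E\Big(\sum_kR_k|\Omega_k|\Big)^2\lesssim r\Delta\,\mathbb E\Big[\Xi^2\Big(\sum_k\|\Omega_k\|_X\Big)^2\Big]\lesssim r\Delta\Big(\frac{K^2}{r^4}+\frac{\ell K}r\Big)\lesssim H\ell.$$
Using (6.2) in place of (6.3) gives the other bound of (iii).

**Step 5. Near orthogonality.** Fix an admissible design. The error part of $J_k$ is centered and independent of $M_k$, so it contributes nothing to $\mathbb E[\psi(M_k)J_k]$.

Let $M^\circ$ be $M_k$ with $\mathcal L$ in place of $Z$ and with the same errors. Let $J^\circ$ be $J_k$ with $\mathcal L$ in place of $Z$ and with no errors. The process $Z-\mathcal L$ is Lipschitz with constant $O(b^d\Xi)$. Hence
$$\mathbb E[\psi(M_k)J_k]=\mathbb E[\psi(M^\circ)J^\circ]+O(\ell b^d).$$
Let $\Theta$ be the increment of $\mathcal L$ across $I_k^+$. Then $J^\circ-\Theta$ is centered and involves only increments outside $I_k^+$, so it is independent of $M^\circ$.

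Finally, let $M^U$ be $M_k$ computed from the errors alone. It is independent of $\Theta$, and $|M^\circ-M^U|\le\operatorname{osc}_{I_k^+}\mathcal L$. By Doob's inequality,
$$|\mathbb E[\psi(M^\circ)J^\circ]|=\big|\mathbb E[\{\psi(M^\circ)-\psi(M^U)\}\Theta]\big|\le\mathbb E\big(\operatorname{osc}_{I_k^+}\mathcal L\big)^2\lesssim r^{-3/4}.$$
This proves (iv). ∎

### 6.3. Proof of Proposition 5.4

**Step 1. Gaussian mixtures.** Let $G$ be a standard Gaussian vector in any finite dimension, and put $\Lambda_x=\exp(\langle x,G\rangle-|x|^2/2)$. For $j\le3$, the $j$th derivative of $x\mapsto\Lambda_x$ in a unit direction $y$ is $\Lambda_x$ times a Hermite polynomial in $\langle y,G-x\rangle$. Its $L^4$ norm is therefore at most $Ce^{C|x|^2}$, with $C$ absolute.

Let $S_0,S_1$ be independent of $G$ and bounded in norm by $R$. The density of $G+S_i$ relative to that of $G$ is $f_i=\mathbb E[\Lambda_{S_i}\mid G]$. Jensen's inequality gives $\|1/f_0\|_{L^2}\le e^{3R^2/2}$. Hence
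$$\mathrm{KL}(G+S_1\|G+S_0)\le\mathbb E\frac{(f_1-f_0)^2}{f_0}\le e^{3R^2/2}\|f_1-f_0\|_{L^4}^2.\tag{6.5}$$
Now let $|S|,|S'|\le R$. Expand $\Lambda_{S+S'}$ around $S$ with a second-order remainder, and condition on $S$ in the linear term. This gives
$$\mathrm{KL}(G+S+S'\|G+S)\le Ce^{CR^2}\Big(\mathbb E\big|\mathbb E[S'\mid S]\big|+\mathbb E|S'|^2\Big)^2.\tag{6.6}$$

**Step 2. Known jump times.** Condition on $T=(T_j)_{j\le r}$, and let $\mathrm{KL}_T$ be the conditional divergence. Put $e_s=(\mathbf 1\{T_j\ge s\})_j$. The vector $(Y_j-1)_j$ is the sum of $\int\xi(s)e_s\,d\tilde P(s)$ and an independent centered Gaussian vector with covariance $\Sigma=(T_i\wedge T_j)_{i,j}+\mathrm{Id}$.

We use the Euclidean structure $|x|_T^2=x^\top\Sigma^{-1}x\le|x|^2$, in which this Gaussian vector is standard. For absolutely continuous $f$ with $f(0)=0$ and any $y\in\mathbb R^r$,
$$\langle y,x\rangle=\int f'(s)\langle y,e_s\rangle\,ds+\sum_jy_j(x_j-f(T_j)).$$
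Since $y^\top\Sigma y=\int\langle y,e_s\rangle^2ds+|y|^2$, Cauchy–Schwarz gives $|x|_T^2\le\int f'^2+\sum_j(x_j-f(T_j))^2$. Let $f$ rise linearly from $0$ to $1$ on $[s,s+\ell]$ and be constant elsewhere. Then
$$|e_s|_T^2\le r^{1/2}+\#\{j:T_j\in[s,s+\ell]\}.$$
Revealing $P$ and using the Poisson isometry, we obtain
$$\mathrm{KL}_T\le\tfrac12\int\phi(s)^2|e_s|_T^2\,ds.\tag{6.7}$$
The expectation of the right side is at most $r^{1/2}h\epsilon^2$. This proves the proposition when $rh\ge1$.

**Step 3. Hidden jump times.** Let $rh<1$ and $I=[a,a+h]$. Let $n_I$ be the number of $T_j$ in $I$, and put
$$\mathcal I=r^{1/2}+\#\{j:T_j\in[a,a+h+\ell]\}\ \ge\ \sup_{s\in I}|e_s|_T^2.$$
Let $I^*=[a,a^*)$, where $a^*$ is the minimum of $a+1/r$, of $1$, and of the second observation time after $a+h$ (if there is one). The probability that two times fall in $(a+h,a+h+x]$ is at most $(rx)^2$. Hence
$$\mathbb E|I^*|^{-3/2}\lesssim r^{3/2},\qquad\mathbb E\mathcal I^6\lesssim r^3.\tag{6.8}$$
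The same bounds hold conditionally on one or two specified times lying in $I$.

By (6.7), designs with $n_I\ge2$ contribute at most
$$h\epsilon^2\,\mathbb E[\mathcal I\,n_I(n_I-1)]\lesssim r^{5/2}h^3\epsilon^2.$$

Suppose $n_I\le1$. Reveal the jumps outside $I^*$ and the number $p$ of jumps inside it. The hidden jump times $\tau_1,\dots,\tau_p$ are i.i.d. uniform on $I^*$. After a translation common to both hypotheses, the data are
$$G+\sum_{i\le p}(e_{\tau_i}-e_a)\qquad\text{or}\qquad G+\sum_{i\le p}\{e_{\tau_i}-e_a+\phi(\tau_i)e_{\tau_i}\}-\int\phi(s)e_s\,ds.$$
Write $G=(p+1)^{-1/2}(G_0+\dots+G_p)$ with independent standard $G_i$. Attach $G_0$ to the integral and $G_i$ to the $i$th summand, and reveal the $p+1$ pieces separately. The divergence is then at most
$$\frac{p+1}2\Big|\int\phi(s)e_s\,ds\Big|_T^2+p\,\mathrm{KL}(G+S+S'\|G+S),$$
where $S=\sqrt{p+1}\,(e_{\tau_1}-e_a)$ and $S'=\sqrt{p+1}\,\phi(\tau_1)e_{\tau_1}$.

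Because $\int\phi=0$, the integral vanishes in every coordinate with $T_j\notin I$. Its squared norm is therefore at most $n_Ih^2\epsilon^2$.

The interval $I^*$ contains at most two observation times, so $|S|_T^2\le2(p+1)$. Also $|S'|_T^2\le(p+1)r\epsilon^2\le p+1$. If $n_I=0$, then $e_s=e_a$ on $I$, and $\int\phi=0$ gives $\mathbb E[S'\mid S]=0$. So for $n_I\le1$, with expectations over $\tau_1$,
$$\mathbb E\big|\mathbb E[S'\mid S]\big|_T\le n_I\sqrt{(p+1)\mathcal I}\,\frac{h\epsilon}{|I^*|},\qquad\mathbb E|S'|_T^2\le(p+1)\,\mathcal I\,\frac{h\epsilon^2}{|I^*|}.$$
Apply (6.6) and average over $p$. Since $p$ is Poisson with mean $|I^*|\le1$, we have $\mathbb E[pe^{Cp}\mid T]\lesssim|I^*|$. Therefore
$$\mathrm{KL}_T\lesssim\frac{n_I\,\mathcal I\,h^2\epsilon^2+\mathcal I^2h^2\epsilon^4}{|I^*|}.$$
By Hölder's inequality and (6.8),
$$\mathbb E\frac{\mathcal I^2}{|I^*|}\lesssim r^2,\qquad\mathbb E\frac{n_I\mathcal I}{|I^*|}=rh\,\mathbb E\Big[\frac{\mathcal I}{|I^*|}\,\Big|\,T_1\in I\Big]\lesssim r^{5/2}h.$$
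As $\epsilon^2\le h$, the total divergence is $O(r^{5/2}h^3\epsilon^2)$. ∎

### 6.4. Proof of Proposition 5.6

In this proof constants may depend on $r$. Modify (5.3) by taking $(\xi,\sigma^2)=(\epsilon,1-\epsilon^2)$ or $(\xi,\sigma^2)=(0,1)$, with $\epsilon=c_1n^{-1/6}$. In the second model, write the Brownian motion as $\sqrt{1-\epsilon^2}\,W+\epsilon W'$, with $W'$ an independent copy of $W$.

Condition on the times, and standardize the common Gaussian vector $(U_j+\sqrt{1-\epsilon^2}\,W(T_j))_j$, whose covariance dominates the identity. The data become $G+\epsilon S_1$ or $G+\epsilon S_0$. Here $S_1$ and $S_0$ are the images of $(\tilde P(T_j))_j$ and $(W'(T_j))_j$ under the same linear contraction. They have equal means and covariances, and bounded moments of every order.

Replace $S_i$ by $S_i\mathbf 1\{\epsilon|S_i|\le1\}$. This changes each law by $O(\epsilon^7)$ in total variation, and the first two moments by $O(\epsilon^3)$. Now expand $\Lambda_x$ at $0$ with a third-order remainder. By (6.5), the truncated laws have divergence $O(\epsilon^6)$.

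By Pinsker's inequality, the laws of the two full samples are at total variation distance $O(n\epsilon^7+(n\epsilon^6)^{1/2})$. This is at most $1/2$ for small $c_1$. Every test between them therefore errs with probability at least $1/4$ under one of the two models. The values of $\xi$ differ by $\epsilon$ and those of $\xi^2$ by $\epsilon^2$, which proves both claims. ∎
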